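# How Large Must an Experiment Be for Covariates to Improve Treatment Choice?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much experimental data a planner needs to obtain higher expected welfare than the best uniform treatment yields. There are two treatments, outcomes in $[0,1]$, $K\ge2$ equally likely covariate cells, and $n$ subjects per treatment in each cell. The planner knows only that the value of covariate information is at least $v$, where $0<v\le1/12$.

A bound of Manski (1999) shows that the conditional success rule meets this objective with $n$ of order $1/v^2$. No rule that treats each cell using only that cell's data can manage with a smaller order. I prove that, among all rules, including randomized ones, the necessary and sufficient $n$ is of order

$$\frac1v+\frac1{v^2\sqrt K}.$$

It is asymptotic to $1/(4v^2\sqrt K)$ when $K\to\infty$ and $Kv^2\to0$, and to $0.1544\ldots/v$ when $v\to0$ and $Kv^2\to\infty$. Explicit hybrids of conditional and pooled rules attain these limits. The guarantee concerns the sign of the expected gain, whose size may be small.

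## 1. Introduction

This paper determines how far one can weaken the sample-size condition of Manski (1999) for using covariates in treatment choice. Suppose that a planner knows covariates to be valuable, but knows neither who benefits from which treatment nor which treatment is better on average. How large must an experiment be before some rule is sure to have higher expected welfare than either uniform treatment?

Manski compared the conditional success (CS) rule, which picks the empirically better treatment in each covariate cell, with the unconditional success (US) rule, which pools the cells. His Corollary gives sample sizes at which the CS rule outperforms the better uniform treatment, and hence the US rule. He suggested that hybrid rules based on shrinkage might do better, and left the matter open.

Later work has mainly studied regret. Manski (2004) bounded the maximum regret of conditional rules. Stoye (2009) showed that separate treatment of cells attains minimax regret when response is unrestricted across cells. Stoye (2012) and Ishihara and Kurisu (2022) obtained advantages for pooling and shrinkage by bounding heterogeneity from above. I instead bound its value from below. The idea of borrowing strength across unrelated decisions goes back to Robbins (1951). Chen et al. (2025) use it in a normal model to approach the best rule in a class, with regret of order $K^{-1/2}$ up to logarithms. Such a guarantee does not determine the sign of a gain smaller than the regret bound, and the gains at issue here can be much smaller. Bastani, Bastani, and Chen (2026) distinguish learning an improving policy from learning an optimal one. Casacuberta and Hardt (2026) show that near-optimal allocation can need far less data than estimation in typical instances. I know of no earlier determination of the sample size studied here.

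Section 2 defines this critical sample size. It also shows that Manski's order $1/v^2$ is the best possible for rules that use only within-cell data.

Section 3 contains the main findings. Proposition 1 gives a finite-sample counterpart to Manski's Corollary for a hybrid rule, valid for any design with at least two subjects per treatment and cell. Proposition 2 concerns balanced designs with equally likely cells. It gives matching lower and upper bounds over all rules, with exact constants in the two limiting regimes.

Section 4 discusses the size of the guaranteed gain and some open questions.

## 2. The Treatment Choice Problem

### 2.1. Expected Welfare and the Value of Covariates

The setting is that of Manski (1999, Section 3). The covariate space $X$ is finite, with known probabilities $P(x)>0$. Treatments $t\in\{0,1\}$ yield outcomes $y(t)\in[0,1]$. The experiment supplies mutually independent random samples, one of size $N_{xt}$ from each distribution $P[y(t)\mid x]$. Write

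$$\theta_x=E[y(1)\mid x]-E[y(0)\mid x],\qquad \bar\theta=\sum_xP(x)\theta_x,\qquad V_\pm=\sum_xP(x)\theta_x^\pm,$$

where $\theta^+$ and $\theta^-$ are the positive and negative parts of $\theta$. The better uniform treatment yields $M=\max\{E[y(0)],E[y(1)]\}$. The value of covariate information is

$$V=E\{\max_tE[y(t)\mid x]\}-M=\min(V_+,V_-).$$

Rules may randomize. Let $h_x$ be the probability, over the sample and the randomization, that a rule assigns treatment 0 in cell $x$. Its expected welfare $W$ satisfies

$$W-E[y(1)]=-\sum_xP(x)\theta_xh_x,\qquad W-E[y(0)]=\sum_xP(x)\theta_x(1-h_x).\tag{1}$$

A rule with $W>M$ is superior to every rule that treats all cells alike, including the US rule.

### 2.2. The Critical Sample Size

Let there be $K\ge2$ equally likely cells, let every $N_{xt}$ equal $n$, and let $0<v\le1/12$. Call a rule *$v$-improving* if $W>M$ for every response distribution with $V\ge v$. The rule may depend on $(K,n,v)$.

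The *critical sample size* $n^*(K,v)$ is the least $n\ge1$ at which a $v$-improving rule exists. One then exists at every larger $n$, because data can be discarded.

Manski's Corollary states that the CS rule has $W>M$ if $K^{-1}\sum_x|\theta_x|\exp(-n\theta_x^2)<V$. The left side is at most $(2en)^{-1/2}$. Hence the CS rule is $v$-improving when $n>1/(2ev^2)$.

### 2.3. Rules That Use Only Within-Cell Data

In Manski's terminology, a rule *conditions on covariates* if its choice in each cell depends only on that cell's data.

The lower bounds use the *binary population* with effect vector $\theta$. Here $y(1)$ and $y(0)$ are Bernoulli in cell $x$, with means $(1+\theta_x)/2$ and $(1-\theta_x)/2$. The data in the cell then amount to $2n$ independent *signs*, that is, $\pm1$ variables, with mean $\theta_x$. The Kullback–Leibler divergence between signs with means $\theta$ and $-\theta$ is

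$$\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2,\qquad|\theta|\le\tfrac12.\tag{2}$$

**Lemma 1:** A $v$-improving rule that conditions on covariates requires $n>1/(1728v^2)$. Any $v$-improving rule requires $n>1/(1728Kv^2)$.

*Proof:* Let $\theta_x=-3v$ in $\lfloor K/2\rfloor$ cells and $\theta_x=6v$ in the rest. The binary populations $\theta$ and $-\theta$ both have $V\ge v$. Let $h$ and $h'$ be the respective assignment probabilities. Adding the first expression in (1) at $\theta$ to the second at $-\theta$ gives

$$K^{-1}\sum_x\theta_x(h'_x-h_x)>\bar\theta\ge3v/2.$$

So $|h'_x-h_x|>1/4$ for some $x$. By (2) and Pinsker's inequality, $|h'_x-h_x|^2$ is at most $108nv^2$ if only cell $x$ is used, and at most $108Knv^2$ in general. Q.E.D.

## 3. Hybrid Rules and the Critical Sample Size

### 3.1. A Hybrid Rule

I first convert outcomes into signs, using the randomization device of Schlag (2006). In cell $x$, pick a treatment by a fair coin and take an unused subject who received it. Let $y$ be the subject's outcome. Under treatment 1, record $+1$ with probability $y$ and $-1$ otherwise. Under treatment 0, reverse the signs. Repetition yields $\min(N_{x1},N_{x0})$ independent signs with mean $\theta_x$.

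Let $S$ be a sum of $k$ signs. Let $F$ be the distribution function of such a sum when the signs are independent and fair, and let $U$ be an independent uniform variable on $[0,1]$. The *normal score* of $S$ is

$$Y=\Phi^{-1}\big[(1-U)F(S-)+UF(S)\big].$$

It is exactly standard normal when the signs are fair.

In each cell, compute the normal score $Y_x$ from $k_x$ signs, and the average $\hat\theta_x$ of $j_x$ other signs. Put

$$\sigma^2=\sum_xP(x)^2/j_x,\qquad Z=\sigma^{-1}\sum_xP(x)\hat\theta_x.$$

The *hybrid rule* assigns treatment 0 in cell $x$ if and only if

$$Y_x+Z/2<0.\tag{3}$$

### 3.2. Bounds on the Sample Size

The proofs of the two Propositions are in the Appendix.

**Proposition 1:** Let $P(x)$ be arbitrary and let all $N_{xt}\ge2$. Put $s_x^2=N_{x1}^{-1}+N_{x0}^{-1}$ and $k_x=j_x=\lfloor\min(N_{x1},N_{x0})/2\rfloor$. There is an absolute constant $C$ such that rule (3) has $W>M$ whenever

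$$V\ge C\Big\{\Big[\sum_xP(x)s_x\Big]^{1/2}\Big[\sum_xP(x)^2s_x^2\Big]^{1/4}+\sum_xP(x)s_x^2\Big\}.\tag{4}$$

This rule needs no knowledge of $V$. To interpret (4), maximize Manski's bounds on the losses from sampling error over the treatment effects. The result is of order $\sum_xP(x)s_x$ for the CS rule and $[\sum_xP(x)^2s_x^2]^{1/2}$ for the US rule. In the worst case, his Corollary asks that $V$ exceed the former. The first term in (4) is the geometric mean of the two.

The next result shows that neither term in (4) can be dropped. Define

$$\gamma=\max_{s>0}\frac{s}{1+se^{s+1}}=0.1544\ldots\tag{5}$$

**Proposition 2:** Consider the balanced design with $K$ equally likely cells.

(a) There are absolute constants $c,C>0$ such that, for all $K\ge2$ and $0<v\le1/12$,

$$c\Big(\frac1v+\frac1{v^2\sqrt K}\Big)\le n^*(K,v)\le C\Big(\frac1v+\frac1{v^2\sqrt K}\Big).$$

(b) If $K\to\infty$ and $Kv^2\to0$, then $v^2\sqrt K\,n^*(K,v)\to1/4$.

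(c) If $v\to0$ and $Kv^2\to\infty$, then $v\,n^*(K,v)\to\gamma$.

Part (a), Lemma 1, and Manski's bound together give the following.

**Corollary:** In this design, restricting the planner to rules that condition on covariates multiplies the critical sample size by a factor of order $\min(\sqrt K,1/v)$.

**Illustration:** A heuristic normal calculation, not used in the proofs, explains the constant $1/4$. Let $t_x=\sqrt{2n}\,\theta_x$ be the effect in standard-error units, and let the average of the $t_x$ be $m/\sqrt K>0$. Suppose that the planner adds the cell's $z$-statistic to the pooled one. This is shrinkage with weight $1/(1+\sqrt K)$ on the cell estimate.

Cell $x$ then receives treatment 0 with probability about $\Phi[-(m+t_x)/\sqrt2]$. For large $m$, the logarithm of this probability has slope about $-m/2$ in $t_x$. So the cells receiving treatment 0 have average effect about

$$m/\sqrt K-(m/2)\operatorname{Var}(t_x).$$

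This is negative, whatever the value of $m$, if $\operatorname{Var}(t_x)>2/\sqrt K$. As $\operatorname{Var}(t_x)\ge8nv^2$, the condition becomes $n>1/(4v^2\sqrt K)$. Part (b) shows that no other use of the data does asymptotically better.

### 3.3. Implications for Subgroup Analysis

Rule (3) overrules the pooled verdict when the contrary evidence in a cell is strong relative to the pooled evidence. It uses no fixed significance level. This supports Manski's objection to reporting only significant subgroup findings.

There is also a contrast with testing. In a normal model with $K$ means, detecting that they are not all zero requires a root-mean-square separation of order $K^{-1/4}$ standard errors. Testing that all have a given sign requires a separation of order one, up to logarithms (Blanchard, Carpentier, and Gutzeit, 2018). Covariates have value only when effects differ in sign, so one might expect the second scale to govern treatment choice. Part (b) gives the first.

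## 4. What the Guarantee Delivers

A $v$-improving rule need not capture much of $V$. Indeed, if $K\to\infty$ and $nv^2\to0$, no rule can guarantee a fixed positive fraction of $v$.

To see this, draw the effects of a binary population independently and uniformly from $\{-3v,6v\}$. Then $V\ge v$ with probability tending to one. The average probability that cell $x$ receives treatment 0 changes by $O(v\sqrt n)$ with the value of $\theta_x$. By (1), the average of $W-E[y(1)]$ is therefore at most $O(v^2\sqrt n)=o(v)$. Populations with $V<v$ contribute only $o(v)$ to this average.

Thus Manski's order $1/v^2$ is the right one for a planner who wants a fixed share of the value of covariates. Proposition 2 applies to a planner who wants assurance that using them raises expected welfare.

I have not optimized the constants in (4) or in part (a), and I claim no numerical advantage over the CS rule when $K$ is small. The exact constant when $Kv^2$ has a positive finite limit remains open, as does the case of more than two treatments.

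## Appendix: Proofs of the Propositions

Let $\lambda(z)=\phi(z)/\Phi(-z)$. This function is increasing and 1-Lipschitz, with $z<\lambda(z)\le1+z^+$. A weighted sum of independent signs whose squared weights total at most one has variance at most one. By Hoeffding (1963), it exceeds its mean by $s$, or falls short by $s$, each with probability at most $e^{-s^2/2}$.

The rules constructed below treat the two treatments symmetrically. In the upper bounds I may therefore assume $\bar\theta\ge0$, so that $V=V_-$ and $M=E[y(1)]$. In the asymptotic arguments, $\varepsilon\in(0,1)$ is fixed and arbitrary, and constants may depend on it.

### A.1. Normal Scores

Let $S$ be the sum of $k$ independent signs with mean $\theta$, and let $Y$ be its normal score. Define

$$\beta_k(\theta,z)=\Pr\nolimits_\theta(Y<-z),\qquad\ell_k(z)=-E_0[S\mid Y<-z].$$

Then $\beta_k$ is nonincreasing in $\theta$, with $\beta_k(0,z)=\Phi(-z)$. The function $\ell_k$ is positive and nondecreasing.

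**Lemma 2:** Write $\alpha=\Phi(-z)$ and $\ell=\ell_k(z)$.

(i) $\beta_k(\theta,z)\le\alpha e^{-\ell\theta}$ for $0\le\theta\le1$.

(ii) $\beta_k(-\theta,z)\ge\alpha e^{\ell\theta-k\theta^2}$ for $0\le\theta\le1/2$.

(iii) If $\alpha\le2^{-k}$, then $\beta_k(\theta,z)=\alpha(1-\theta)^k$.

(iv) $\ell\ge(\sqrt k-z/4)\lambda(z)-9/4$.

(v) For $z\ge-1$, $\ell\ge c\min\{k,\sqrt k(1+z^+)\}$, with $c>0$ absolute.

*Proof:* (i) Put $p=(1+\theta)/2$. The function $\beta_k$ is a fixed mixture of the binomial distribution functions at $i-1$ and $i$, for some $i$. If $1\le i\le k-1$, then $-\partial\beta_k/\partial p$ is $p^{i-1}(1-p)^{k-1-i}$ times a nonnegative affine function. So $\beta_k$ is the tail integral of a log-concave function, and is log-concave. The cases $i=0$ and $i=k$ give a multiple of $(1-p)^k$ and a concave function, respectively. In all cases $\log\beta_k$ lies below its tangent at $\theta=0$, whose slope is $-\ell$.

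(ii) The likelihood ratio of $-\theta$ to $0$ is $(1-\theta^2)^{k/2}\exp(-S\operatorname{artanh}\theta)$. Apply Jensen's inequality conditional on $Y<-z$.

(iii) The event $Y<-z$ requires $S=-k$, where the likelihood ratio is $(1-\theta)^k$.

(iv) When $\theta=0$, $S$ is the quantile transform of the standard normal variable $Y$. Tusnády's inequality (see Massart, 2002) states that then $|S-\sqrt kY|\le2+Y^2/4$. Now use $E_0[-Y\mid Y<-z]=\lambda(z)$ and $E_0[Y^2\mid Y<-z]=1+z\lambda(z)$.

(v) By symmetry and monotonicity,

$$\Phi(1)\ell_k(-1)=\Phi(-1)\ell_k(1)\ge\Phi(-1)E_0|S|\ge\Phi(-1)\sqrt{k/3}.$$

For $z\ge0$, applying (iv) at $\min(z,2\sqrt k)$ gives $\ell\ge\frac12\min(z\sqrt k,2k)-9/4$. The two bounds together imply (v). Q.E.D.

### A.2. Proposition 1

For now let $k_x,j_x\ge1$ be arbitrary. Put $m=EZ=\bar\theta/\sigma$ and

$$\Psi(z)=-\sum_xP(x)\theta_x\,\beta_{k_x}(\theta_x,z/2)\big/\Phi(-z/2).$$

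Independence of $Z$ and the scores gives $W-M=E[\Phi(-Z/2)\Psi(Z)]$. Monotonicity of $\beta_k$ gives $\Psi\ge-m\sigma$ everywhere. I claim that $W>M$ if

$$\Psi(z)\ge\sigma\quad\text{for all }z\ge m/4-2.\tag{A1}$$

Indeed, $|Z-m|\le2$ with probability at least $3/4$. So (A1) implies

$$(W-M)/\sigma\ge\tfrac34\Phi(-m/2-1)-m\exp[-(3m/4+2)^2/2].$$

The last term, divided by $\Phi(-m/2-1)$, is at most $\sqrt{2\pi}\,m(2+m/2)e^{-m-3/2}<0.57$. This proves the claim.

Let $R_1=\sum_xP(x)k_x^{-1/2}$ and $R_2=\sum_xP(x)k_x^{-1}$. For $z\ge m/4-2$, Lemma 2(v) gives

$$L\equiv\sum_xP(x)/\ell_{k_x}(z/2)\le C_1[R_2+R_1/(1+m)],$$

with $C_1$ absolute. In cells with positive effects, use Lemma 2(i) and $e^{-s}\le1/(1+s)$. In the others, use monotonicity. Concavity of $(s,t)\mapsto st/(s+t)$ then yields

$$\Psi(z)\ge V-\frac{V_+L}{V_++L},\qquad V_+=V+m\sigma.$$

The right side is at least $\sigma$ when $L(1+m)\sigma\le(V+m\sigma)(V-\sigma)$. Hence $W>M$ if

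$$V\ge2\sigma\quad\text{and}\quad C_1\Big[R_2+\frac{R_1}{1+m}\Big]\le\frac V2\max\Big\{1,\frac V{(1+m)\sigma}\Big\}.\tag{A2}$$

The second condition holds if $V\ge4C_1R_2$ and $V^2\ge4C_1R_1\sigma$. With the choices in Proposition 1, $\sigma\le R_1$ and $k_x^{-1}\le3s_x^2$. Thus (4) implies (A2) when $C$ is large enough. Q.E.D.

### A.3. Upper Bound in Proposition 2(c)

Use rule (3) with $k_x=k=\lceil(1+\varepsilon)\gamma/v\rceil$ and $j_x=\lceil\varepsilon/v\rceil$. As $Kv^2\to\infty$, we have $\sigma=o(v^{3/2})$ and $R_1\sigma=o(v^2)$.

If $m/8-1\le\sqrt{2k}$, then $R_2\le21R_1/(1+m)$. So (A2) eventually holds, uniformly over such populations.

Otherwise $\Phi(-z/2)\le e^{-k}$ for all $z\ge m/4-2$. Lemma 2(iii) then gives $\Psi(z)=-K^{-1}\sum_x\theta_x(1-\theta_x)^k$. With $\nu=1/(e\gamma)$, I claim that

$$\theta(1-\theta)^k\le\nu\big[(\gamma+o(1))/k-\theta^-\big]\quad\text{uniformly on }[-1,1].$$

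For $\theta\ge0$, the left side is at most $1/(ek)$. For $\theta=-s/k$, the claim is that $s[\nu-(1+s/k)^k]\le\nu\gamma+o(1)$. The left side is negative for $s\ge\nu$. On $[0,\nu]$ it converges uniformly to $s(\nu-e^s)$, which is at most $\nu\gamma$ by (5).

It follows that $\Psi(z)\ge\nu[v-(\gamma+o(1))/k]\ge\sigma$ eventually, which is (A1). Hence $\limsup vn^*\le(1+\varepsilon)\gamma+\varepsilon$.

### A.4. Lower Bound in Proposition 2(c)

I show that $\liminf vn^*\ge\gamma$ whenever $v\to0$ and $K\to\infty$. Suppose instead that $v$-improving rules exist along a subsequence with $n=\lfloor(1-\varepsilon)\gamma/v\rfloor$. Let $\xi=0.477\ldots$ be the maximizer in (5).

I construct two priors, labeled $+$ and $-$. A fixed block of $\lceil\varepsilon K/2\rceil$ cells, a fraction $f$ of the total, has binary response as in Section 2.3. Its effects all equal $d=8/(\varepsilon n)$ under the first prior and $-d$ under the second.

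Under both priors, the other cells are independent and have $y(0)\equiv\xi/n$. With probability $p$ such a cell has $y(1)\equiv0$, so $\theta_x=-\xi/n$. Otherwise $y(1)$ is Bernoulli with mean $(1+\xi)/n$, so $\theta_x=1/n$. Choose $p$ to satisfy

$$p\xi=(1-p)[1-(1+\xi)/n]^n.$$

Outside the block, the posterior mean of $\theta_x$ is then zero if all the cell's treatment-1 outcomes are zero, and positive otherwise. Moreover $p\xi\to\gamma$ and $1-p\ge p\xi$. Hence, under either prior, $V\ge v$ except with probability $e^{-cK}$.

Let $h^\pm$ be the probability that a randomly selected block cell receives treatment 0 under prior $\pm$. All effects are at most $d$ in magnitude. Averaging the first expression in (1) under $+$, and the second under $-$, gives

$$-de^{-cK}\le-fdh^+,\qquad-de^{-cK}\le1/n-fd(1-h^-).$$

Thus $h^+\le e^{-cK}/f$ and $h^-\ge3/4-o(1)$. By the data-processing inequality, the divergence of the data law under $-$ from that under $+$ is at least

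$$h^-\log(1/h^+)-\log2\ge cK/2$$

for large $K$. But these laws differ only in the block. By (2), the divergence is at most $6nKd^2=o(K)$, a contradiction.

### A.5. Lower Bound in Proposition 2(b)

Suppose that $v$-improving rules exist along a subsequence with $n=\lfloor(1-\varepsilon)/(4v^2\sqrt K)\rfloor$. Put $r=2n$ and $b=2v\sqrt{r/(1-\varepsilon/2)}$. Then $r\to\infty$ and $b^2\sqrt K\to\tau$, where $0<\tau<2$.

*The priors.* Fix $m\in\mathbb R$ and let $\eta_\pm=(m/\sqrt K\pm b)/\sqrt r$. Draw independent labels $\chi_x=\pm1$ with probabilities proportional to $(\cosh\eta_\pm)^r$. Take the binary population with $\theta_x=\tanh\eta_{\chi_x}$.

The label probabilities tend to $1/2$, and the two effects are asymptotic to $\pm b/\sqrt r$. So $V\ge v$ except with probability $e^{-cK}$. Also $\theta_x=A+B\chi_x$, where $\sqrt{rK}A\to m$ and $\sqrt{rK}Bb\to\tau$.

Let $G_x$ be the sum of the $r$ signs in cell $x$, divided by $\sqrt r$, and let $Z=K^{-1/2}\sum_xG_x$. The joint probability of $\chi_x$ and the cell's sign sequence is proportional to $\exp[(m/\sqrt K+b\chi_x)G_x]$. Writing $Q_m$ for the marginal law of the data, we obtain

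$$\frac{dQ_m}{dQ_0}=\frac{e^{mZ}}{E_0e^{mZ}},\qquad E_m[\chi_x\mid\text{data}]=\tanh(bG_x).\tag{A3}$$

*The limit.* Under $Q_0$, the $G_x$ are independent, identically distributed, and symmetric, with

$$E_0e^{sG_x}=\frac12\sum_\pm\left[\frac{\cosh((s\pm b)/\sqrt r)}{\cosh(b/\sqrt r)}\right]^r\to e^{s^2/2}.$$

Select a cell $I$ uniformly at random. The joint moment generating function of $(Z,G_I)$ converges everywhere to that of two independent standard normal variables. Let $\psi$ indicate that cell $I$ receives treatment 0. Pass to a subsequence along which $(\psi,Z,G_I)$ converges in law under $Q_0$.

By (1), $E_m[\theta_I\psi]$ and $-E_m[\theta_I(1-\psi)]$ are both at most $O(e^{-cK}b/\sqrt r)$. Multiply by $\sqrt{rK}$, and use (A3) and $|\tanh(bG)/b-G|\le b^2|G|^3/3$. The moment generating functions supply uniform integrability.

In the limit we obtain a function $\psi(z,g)\in[0,1]$, not depending on $m$, such that for every real $m$

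$$E_m[\psi\cdot(m+\tau G)]\le0\le E_m[(1-\psi)(m+\tau G)].\tag{A4}$$

Here $\psi=\psi(Z,G)$, with $Z\sim N(m,1)$ and $G\sim N(0,1)$ independent.

*No such function exists.* The inequalities (A4) exclude $\psi=0$ a.e. and $\psi=1$ a.e. So $H(m)=E_m\psi$ equals $\Phi(-q(m))$ for a smooth real function $q$.

For any standard normal variable $N$, the Neyman–Pearson lemma gives $E_m[\psi N]\le\phi(q)$. Apply this to the unit linear combinations of $Z-m$ and $G$. As $H'=E_m[\psi\cdot(Z-m)]$, it follows that

$$H'^2+(E_m[\psi G])^2\le\phi(q)^2.$$

For $m>0$, (A4) gives $|E_m[\psi G]|\ge mH/\tau$. Put $w(m)=\lambda(q(m))$. Since $H'=-\phi(q)q'$ and $|w'|\le|q'|$,

$$w'^2+\Big(\frac m{\tau w}\Big)^2\le1.$$

This implies $w\ge m/\tau$. It also implies $2mw'/(\tau w)\le1$, and hence $w(m)\le w(1)m^{\tau/2}$ for $m\ge1$. These conclusions are incompatible for large $m$, because $\tau<2$.

### A.6. Upper Bound in Proposition 2(b)

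To attain the exact constant, the rule must use nearly every subject in both the cell statistic and the pooled one. Let

$$n=\Big\lceil\frac{(1+\varepsilon)^2}{4v^2\sqrt K}\Big\rceil,\quad r=\Big\lfloor\frac{2n}{1+\varepsilon}\Big\rfloor,\quad b=2v\sqrt r,\quad z_0=\frac2b,\quad\alpha_0=\Phi(-z_0).$$

Then $b^2\sqrt K\to2(1+\varepsilon)$ and $\sqrt K=o(r)$. So $z_0^2=o(r)$ and $\alpha_0=e^{-o(r)}$.

*The rule.* Generate $r$ signs in each cell as in Section 3.1. If some cell runs out of subjects under either treatment, assign treatments by a fair coin. This happens with probability at most $2Ke^{-\varepsilon^2r/2}\le e^{-cr}$.

Otherwise let $Y_x$ be the normal score of the sum of the cell's signs, and let $G_x$ be that sum divided by $\sqrt r$. Put

$$Z=K^{-1/2}\sum_xG_x,\qquad Z_x=Z-G_x/\sqrt K.$$

Let $[z]$ denote $z$ truncated to $[-z_0,z_0]$. Assign treatment 0 in cell $x$ when $Y_x+[Z_x]<0$.

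I analyze the version with unlimited subjects, whose welfare differs by at most $e^{-cr}$. Put $t_x=\sqrt r\,\theta_x$, with average $\bar t$, and let $m=EZ=\sqrt K\,\bar t\ge0$. The average $V'$ of the $t_x^-$ is at least $b/2$. It suffices to show that every subsequence of populations with $V\ge v$ has a further subsequence on which

$$-K^{-1}\sum_xt_xh_x\ge c\,b^2\alpha_0\tag{A5}$$

for some $c>0$. The welfare gain is then at least $e^{-o(r)}$, which exceeds the error from running out of subjects.

We may assume that $\operatorname{Var}Z\to\omega\in[0,1]$ and that one of three cases holds:

- Case I: $m$ converges.
- Case II: $m\to\infty$ with $m\le4z_0$.
- Case III: $m>4z_0$.

Write $a(z)=\Phi(-[z])$ and $\ell(z)=\ell_r([z])/\sqrt r$. By Lemma 2(iv), uniformly in $z$,

$$\ell(z)\ge(1-o(1))\lambda([z])-o(1).\tag{A6}$$

All estimates below are uniform over the cells to which they apply.

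*Extreme cells.* Call a cell *extreme* if $|t_x|\ge3z_0$, and *ordinary* otherwise. Eventually $e^{-(z_0+1)^2/2}<\alpha_0$, so $G_x\ge z_0+1$ implies $Y_x>z_0$. For $t_x\ge3z_0$ it follows that

$$t_xh_x\le t_x\exp[-(t_x-z_0-1)^2/2]=o(b\alpha_0).\tag{A7}$$

Symmetrically, $h_x\to1$ for $t_x\le-3z_0$. In ordinary cells, $E|Z-Z_x|\le(1+|t_x|)/\sqrt K\to0$.

*Case III.* In ordinary cells, $\Pr(Z_x<z_0)\le\exp[-(3z_0-1)^2/2]$. Together with Lemma 2(i), (A6), and (A7), this shows that every cell with $t_x\ge0$ satisfies

$$t_xh_x\le\alpha_0t_xe^{-\ell(z_0)t_x}+o(b\alpha_0)\le b\alpha_0[1/(2e)+o(1)].$$

Cells with $t_x<0$ have $h_x\ge\alpha_0$. As $V'\ge b/2$, (A5) follows.

*Cases I and II.* Put

$$\mu=\min\{\max(m,1)/2,\ z_0\},\quad u=\mu b\in[b/2,2],\quad g=Ea(Z)\ge\alpha_0,\quad\tilde t_x=\min(|t_x|,4b).$$

I prove below that

$$\frac{h_x}g\le\frac1{1+\mu\tilde t_x}+o(u)\ \text{ if }t_x\ge0,\qquad\frac{h_x}g\ge1+\mu\tilde t_x-o(u)\ \text{ if }t_x<0.\tag{A8}$$

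First I deduce (A5). For $t\ge0$ and $\tilde t=\min(t,4b)$,

$$\frac t{1+\mu\tilde t}\le\frac t{(1+u)^2}+ub,\qquad t(1+\mu\tilde t)\ge(1+2u)t-ub.$$

For $t\le4b$ these follow by taking tangents at $t=b$. For $t>4b$ they follow from $u\le2$. So (A8) gives

$$\frac1{gK}\sum_xt_xh_x\le\frac{V'+\bar t}{(1+u)^2}-(1+2u)V'+ub+o(u)(V'+\bar t).$$

The right side decreases in $V'$, so we may replace $V'$ by $b/2$. The result is

$$\frac{\bar t-b(u+u^2/2)}{(1+u)^2}+o(u)(b+\bar t).$$

Now $\bar t=mb^2/[2(1+\varepsilon)+o(1)]$. Either $m\le2\mu$, or else $u=2$ and $m\le4\mu$. In both cases $\bar t\le b(u+u^2/2)/(1+\varepsilon+o(1))$. The last display is therefore at most $-cub$, which proves (A5).

It remains to prove (A8). For an ordinary cell, let $g_x=Ea(Z_x)$. Let $E^*$ denote expectation after reweighting by $a(Z_x)/g_x$. Put $\Lambda=b^{-1/2}$ in Case I and $\Lambda=\mu$ in Case II, and let $\hat\ell=\min\{\ell(Z_x),\Lambda\}$.

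*Step 1: $E^*\hat\ell\ge(1-o(1))\mu$.* It is enough to consider an arbitrary sequence of ordinary cells.

In Case I, $Z_x$ converges in law to $Z_\infty\sim N(m_\infty,\omega)$, where $m_\infty=\lim m$. By (A6),

$$\liminf E^*\hat\ell\ge\frac{E\phi(Z_\infty)}{E\Phi(-Z_\infty)}=\frac{\lambda(m_\infty/\sqrt{1+\omega})}{\sqrt{1+\omega}}\ge\frac{\max(m_\infty,1)}2.$$

The same convergence shows that $E^*e^{-\ell(Z_x)}$ stays bounded away from one.

In Case II, $m/\sqrt{rK}\to0$. Expanding the cumulant generating function of each sign gives

$$m^{-2}\log Ee^{smZ_x}\to s+\omega s^2/2.$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Section 2.3), $Z_x/m$ obeys a large-deviations principle with speed $m^2$ and rate $(y-1)^2/(2\omega)$. When $\omega=0$, the rate is zero at $y=1$ and infinite elsewhere.

We may assume that $z_0/m\to\rho\in[1/4,\infty]$. Then $-m^{-2}\log a(my)\to\min(y^+,\rho)^2/2$ locally uniformly, and $a\le1$. By Varadhan's lemma (ibid., Section 4.3), the reweighted law of $Z_x/m$ concentrates near the minimizers of

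$$(y-1)^2/(2\omega)+\min(y^+,\rho)^2/2.$$

For $0<\omega\le1$, this function is strictly decreasing below $\min(1/2,\rho)=\lim\mu/m$. For $\omega=0$, its only minimizer is $y=1$. So $Z_x\ge(1-o(1))\mu$ with reweighted probability tending to one. By (A6), $\hat\ell/\mu\to1$ in reweighted probability.

*Step 2: (A8) holds in ordinary cells with $g_x$ in place of $g$.* The score $Y_x$ is independent of $Z_x$. For $t_x\ge0$, Lemma 2(i) and Step 1 give

$$\frac{h_x}{g_x}\le E^*e^{-\ell(Z_x)t_x}\le1-\frac{\tilde t_xE^*\hat\ell}{1+\Lambda\tilde t_x}\le\frac1{1+\mu\tilde t_x}+o(u).\tag{A9}$$

The last inequality uses $\mu\tilde t_x\le4u$ and, in Case I, $\Lambda\tilde t_x\to0$.

For $t_x<0$ and $0\le s\le\min(|t_x|,1)$, Lemma 2(ii), monotonicity, and Jensen's inequality give

$$h_x/g_x\ge\exp(sE^*\hat\ell-s^2).\tag{A10}$$

Take $s=\tilde t_x$ and note that $\tilde t_x^2=o(u)$.

*Step 3: replacing $g_x$ by $g$.* In Case I, $u\to0$ and $g$ has a limit in $(0,1/2]$. As $a$ is 1-Lipschitz, $|g_x-g|\le(1+|t_x|)/\sqrt K$.

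In Case II, $g\to0$. The function $\log a$ is $\kappa\sqrt K$-Lipschitz, where $\kappa=(1+z_0)/\sqrt K=O(b)$. By independence, $g/g_x$ lies between $Ee^{-\kappa|G_x|}$ and $Ee^{\kappa|G_x|}$. Since $Ee^{|G_x-t_x|}\le2\sqrt e$, Jensen's inequality gives $|\log(g_x/g)|=O(b(1+|t_x|))$.

In both cases $g_x/g=1+o(u)$ when $|t_x|\le1$. This proves (A8) for those cells.

For ordinary cells with $|t_x|>1$, use the first inequality in (A9), and use (A10) with $s=1/4$. In Case I, these show that $h_x/g_x\le1-c$ for $t_x>1$ and $h_x/g_x\ge1+c$ for $t_x<-1$. Meanwhile $g_x/g\to1$ and $\mu\tilde t_x\to0$. In Case II, they show that $h_x/g_x$ tends to zero or to infinity, respectively. Meanwhile $\log(g_x/g)$ is bounded and $\mu\tilde t_x\le8$. So (A8) holds for these cells.

Finally consider extreme cells. If $t_x>0$, then $h_x/g\to0$ by (A7). If $t_x<0$, then $h_x/g\ge2-o(1)$ in Case I and $h_x/g\to\infty$ in Case II. This completes the proof of (A8), and hence of part (b).

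### A.7. Proposition 2(a)

The upper bound is Proposition 1 with $P(x)=1/K$ and $s_x^2=2/n$.

If the lower bound failed, then $n^*/[1/v+1/(v^2\sqrt K)]\to0$ along some sequence. As $n^*\ge1$, we would have $v\to0$. Lemma 1 rules out any subsequence with bounded $K$, so $K\to\infty$. Section A.4 then gives $n^*\ge(\gamma-o(1))/v$, which forces $Kv^2\to0$. This contradicts Section A.5. Q.E.D.
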